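# Markov sampling gives Gaussian kernel SVMC a superpolynomial advantage over independent sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments suggest that support vector machine classification (SVMC) with Gaussian kernels generalizes better when the training set is produced by Markov sampling. The known learning rates for Markov samples, however, at best match those for independent samples. We prove that an iterated form of Markov sampling has a superpolynomial advantage, even when every rejected candidate is counted. Under bounded label noise and an isoperimetric condition, it improves a rough preliminary model to any accuracy with polynomially many samples. The condition holds for the sign of every spherical harmonic of fixed degree on the sphere in $\mathbb R^d$. In contrast, for arbitrarily large exponents $a$, Gaussian kernel SVMC with $d^a$ independent samples fails to learn even a hyperplane, however its parameters are tuned. We also give an online sampler for spherical harmonics whose error decays exponentially in the number of accepted samples, at a nearly optimal rate.

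**Keywords:** Gaussian kernels; SVMC; Markov sampling; Massart noise; Learning rate

## 1. Introduction

Gaussian kernel SVMC has a well developed theory for independent and identically distributed (i.i.d.) samples (Steinwart & Christmann, 2008; Steinwart & Scovel, 2007). Much of it extends to dependent samples. For example, Steinwart, Hush, and Scovel (2009) obtained consistency from a law of large numbers. Hang and Steinwart (2017) essentially recovered the i.i.d. rates of kernel methods for a class of geometrically mixing processes. These works treat dependence as a cost.

Zou, Peng, and Xu (2013) and Xu et al. (2014) proposed to create dependence on purpose. Their Markov sampling uses a preliminary model and a Metropolis rule to select the training set. Xu et al. (2014) found that it improves Gaussian kernel SVMC on benchmark data, and attributed the gain to samples near the class boundary. Their bounds for uniformly ergodic Markov chains (u.e.M.c.) aim only at the i.i.d. rates, so they do not explain the gain. They left higher dimensions and online learning as open problems.

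In this paper we ask whether such sampling can provably outperform independent sampling, and by how much. We obtain three answers.

1. Iterated Markov sampling reaches the Bayes error at a polynomial rate under an isoperimetric condition, with no smoothness assumption on the noise (Theorems 1 and 2).
2. On a problem covered by this result, Gaussian kernel SVMC with i.i.d. samples has superpolynomial sample complexity, for every way of tuning it (Theorem 3).
3. For boundaries given by spherical harmonics of degree $k$, about $d^k\ln(1/\epsilon)$ selected samples are necessary and sufficient for error $\epsilon$. They can be selected and processed in polynomial time (Theorem 4).

Section 2 describes the algorithm and Section 3 states its learning rates. Section 4 compares it with independent sampling and treats the online case. Section 5 concludes. The tools and proofs are in two appendices.

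## 2. Preliminaries

### 2.1. SVMC algorithm

Let $X\subset\mathbb R^d$ be compact, and let $\psi$ be a distribution on $\mathcal Z=X\times\{-1,1\}$ with marginal $\mu$. Put $g(x)=\mathrm E[y\mid x]$, so that $f_c=\operatorname{sgn}g$ is the Bayes classifier. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of $K(x,x')=\exp(-\sigma^2|x-x'|^2)$, and write $K_x=K(x,\cdot)$. Every $f\in\mathcal H_K$ satisfies

$$|f(x)|\le\|f\|_K,\qquad |f(x)-f(x')|\le\sqrt2\,\sigma\|f\|_K|x-x'|.\tag{1}$$

For a sample $S=(x_i,y_i)_{i=1}^m$ and a convex loss $\ell$, SVMC computes

$$f_{S,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m\ell(y_if(x_i))+\lambda\|f\|_K^2\Big\}.\tag{2}$$

We measure performance by $\operatorname{err}(f)=\mu\{\operatorname{sgn}f\ne f_c\}$. Under the bounded noise condition $|g|\ge h>0$ (Massart & Nédélec, 2006), the misclassification error $\mathcal R$ satisfies

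$$h\operatorname{err}(f)\le\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le\operatorname{err}(f).$$

The norm of $L^b(\mu)$ is written $\|\cdot\|_b$. The letters $c,C$ denote positive constants that may depend on the polynomial degree under discussion, but never on $d$. Throughout, $0<\epsilon,\delta<1$.

### 2.2. Markov sampling

We allow either of two pairs, each consisting of a loss $\ell$ and a sampling weight $w$:

- **(H)** the hinge loss $\ell(u)=(1-u)_+$, with $w(u)=(1-|u|)_+$;
- **(L)** the logistic loss $\ell(u)=\ln(1+e^{-u})$, with $w=e^{-\ell}$.

In both cases $\varphi=-w\ell'$ is an **even** probability density. It is 1-Lipschitz, it is at least $1/5$ on $[-1/2,1/2]$, and $\varphi(u)\le\min\{1,u^{-2}\}$. Moreover,

$$0\le w(u)[\ell(u+s)-\ell(u)]+\varphi(u)s\le s^2/4\qquad(u,s\in\mathbb R).\tag{3}$$

**Algorithm 1** (Iterated Markov sampling). The inputs are a preliminary model $f_0\in\mathcal H_K$, a parameter $0<\lambda\le1/2$ and a size $m$. Repeat the following for $t=0,1,\dots$

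*Step 1:* Put $W(x,y)=w(yf_t(x))$. Draw independent candidates $z_1^*,\dots,z_m^*$ from $\psi$, and let $\hat Z=\frac1m\sum_iW(z_i^*)$.

*Step 2:* Set $z_1=z_1^*$. For $i\ge2$, set $z_i=z_i^*$ with probability $\min\{1,W(z_i^*)/W(z_{i-1})\}$, read as 1 if the denominator vanishes. Otherwise set $z_i=z_{i-1}$.

*Step 3:* Train (2) on $(z_i)_{i=1}^m$ with parameter $\lambda/\hat Z$, and call the result $\hat f_t$. If $\hat Z=0$, put $\hat f_t=0$.

*Step 4:* If $\|\hat f_t-f_t\|_K\le\lambda$, output $\hat f_t$. Otherwise set $f_{t+1}=f_t+\frac\lambda4(\hat f_t-f_t)$.

**Remark 1.** Pair (H) keeps the loss of Xu et al. (2014) and selects points near the current boundary. Pair (L) keeps their weight $e^{-\ell}$. Unlike their procedure, Algorithm 1 updates the preliminary model, repeats the current sample after a rejection, and omits the class balancing and acceleration rules. We make no claim about the hinge loss combined with $e^{-\ell}$, for which $-w\ell'$ is not even.

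## 3. Estimating learning rates

Put $\Theta(u)=\int_u^\infty\varphi$, and define a smoothed, regularized excess misclassification error by

$$J(f)=\mathrm E\big[|g|\,\Theta(f_cf)\big]+\lambda\|f\|_K^2.$$

Since $\varphi$ is even,

$$\nabla J(f)=2\lambda f-\mathrm E\big[g(x)\varphi(f(x))K_x\big].\tag{4}$$

Each round solves a convex problem, but the iteration descends on the nonconvex functional $J$. Mussmann and Liang (2018) made a related observation about uncertainty sampling.

**Proposition 1.** *Let $J(f_0)\le1$ and $m\ge2^{14}\lambda^{-10}/\delta$. With probability at least $1-\delta$, Algorithm 1 stops within $33\lambda^{-4}$ rounds, and its output $\hat f$ satisfies*

$$\|\nabla J(\hat f)\|_K\le7\lambda,\qquad J(\hat f)\le J(f_0)+6\lambda^2.$$

Two assumptions ensure that such an almost stationary point classifies well. We write $A^r=\{x\in X:\operatorname{dist}(x,A)<r\}$.

**Assumption 1.** We have $|g|\ge h>0$, and $f_c=\operatorname{sgn}F$ for some $F\in\mathcal H_K$ with $\|F\|_K\le1$.

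**Assumption 2.** There are $B,p\ge1$ and $q,v\in(0,1]$ such that $\mu\{|F|\le t\}\le Bt^q$ for all $t>0$, and

$$\int_{A^r\setminus A}|F|\,d\mu\ge\frac rB\,\mu(A)^p\tag{5}$$

for all $0<r\le1$ and all Borel sets $A$ with $\mu(A)\le v$.

Condition (5) says that no small part of a class is almost cut off from the rest of that class. Expansion conditions of a similar kind appear in semi-supervised learning (Balcan, Blum, & Yang, 2004; Wei, Shen, Chen, & Ma, 2021).

**Theorem 1.** *Let $\sigma\ge1$ and let Assumptions 1 and 2 hold. Suppose that*

$$\lambda\le\Big(\frac{h^2v\,\epsilon^p}{1300\,\sigma B^2}\Big)^{8/q},\qquad m\ge\frac{2^{14}}{\lambda^{10}\delta},\qquad J(f_0)\le\frac{hv}4.$$

*Then, with probability at least $1-\delta$, Algorithm 1 stops within $33\lambda^{-4}$ rounds and $\operatorname{err}(\hat f)\le\epsilon$.*

The threshold $hv/4$ for the preliminary model does not depend on $\epsilon$. The dimension enters only through the constants in the assumptions.

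We next verify all the hypotheses for a natural nonlinear class. For $d\ge3$, let $\mathbb H_k$ be the space of spherical harmonics of degree $k$, that is, homogeneous harmonic polynomials restricted to $\mathbb S^{d-1}$. These are the eigenspaces of the Gaussian kernel on the sphere. They contain all homogeneous multilinear polynomials and all quadratic forms of trace zero.

**Definition 1.** The class $\mathcal P(d,k,h)$ consists of all $\psi$ for which $\mu$ is uniform on $\mathbb S^{d-1}$, $|g|\ge h$, and $f_c=\operatorname{sgn}F$ for some nonzero $F\in\mathbb H_k$.

**Theorem 2.** *For every $k\ge1$ and $0<h\le1$ there is $a_0=a_0(k,h)$ with the following property. Take $\sigma=1$, and let $f_0$ be a constant multiple of a hinge loss SVMC trained on i.i.d. samples. The parameters can be chosen in terms of $d,k,h,\epsilon,\delta$ so that, for every $\psi\in\mathcal P(d,k,h)$, with probability at least $1-\delta$, Algorithm 1 returns $\hat f$ with $\operatorname{err}(\hat f)\le\epsilon$ after at most*

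$$\big(d/(\epsilon\delta)\big)^{a_0}$$

*draws from $\psi$. This count includes the preliminary sample and all rejected candidates.*

Proposition 1 and Theorems 1 and 2 are proved in Appendix B. The closest earlier results concern halfspaces. Awasthi, Balcan, Haghtalab, and Urner (2015) minimized the hinge loss in shrinking bands. Diakonikolas, Kontonis, Tzamos, and Zarifis (2020) showed that stationary points of a symmetric surrogate identify a homogeneous halfspace. We borrow the latter idea. Their argument takes place in the plane spanned by two normal vectors. In $\mathcal H_K$ the current boundary can have any shape, and (5) replaces that geometry.

Some restriction on small pieces of a class is to be expected. Under Gaussian inputs and bounded noise, halfspaces with an arbitrary threshold already have statistical query complexity $d^{\Omega(\ln(1/\epsilon))}$ (Diakonikolas, Kane, Kontonis, Tzamos, & Zarifis, 2022).

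## 4. Comparisons with independent sampling

### 4.1. A superpolynomial separation

For $x\in\mathbb S^{d-1}$, let $\theta\in[0,2\pi)$ be the polar angle of its first two coordinates $(x^{(1)},x^{(2)})$. Let $\psi_d$ have uniform marginal and

$$g(x)=\begin{cases}\dfrac58+\dfrac\theta{8\pi},&0\le\theta\le\pi,\\[2mm]-\dfrac\theta{8\pi},&\pi<\theta<2\pi.\end{cases}\tag{6}$$

Then $f_c=\operatorname{sgn}x^{(2)}$, $\mathrm Ey=1/4$, and $\psi_d\in\mathcal P(d,1,1/8)$.

**Theorem 3.** *For every non-integer $a>1$ there is $\epsilon_a>0$ with the following property. Let $S$ consist of $m=\lfloor d^a\rfloor$ i.i.d. samples from $\psi_d$, and let $\ell$ be the hinge loss. For every choice of $\lambda,\sigma>0$, which may depend on $S$ and $\psi_d$,*

$$\liminf_{d\to\infty}\mathrm E\operatorname{err}(f_{S,\lambda})\ge\epsilon_a.$$

The proof is in Appendix B. Taking $\epsilon=\delta=1/d$ in Theorem 2 gives our main conclusion.

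**Corollary 1.** *Fix a non-integer $a>\max\{1,3a_0(1,1/8)\}$ and a budget of $\lfloor d^a\rfloor$ draws from $\psi_d$. With iterated Markov sampling, hinge loss Gaussian kernel SVMC has expected excess misclassification error at most $2/d$. Trained on $\lfloor d^a\rfloor$ independent samples, with any tuning, it has expected excess error at least $\epsilon_a/8-o(1)$.*

Awasthi et al. (2015) showed that hinge loss minimization over linear functions can be inconsistent under bounded noise. Gaussian kernel SVMC is universally consistent, so that obstruction does not apply to it.

Ghorbani, Mei, Misiakiewicz, and Montanari (2021) showed that kernel regression with $d^a$ samples effectively fits a polynomial of degree $\lfloor a\rfloor$, and we use their decomposition. This alone cannot give Theorem 3, because a polynomial of degree one already has the right sign. The additional point is that rotations preserve $\|\cdot\|_K$. Under (6), a small rotation strictly lowers the convex risk of any polynomial of bounded degree whose sign is nearly right. Such a polynomial therefore cannot be the minimizer.

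### 4.2. The largest possible gain

The exponents in Theorems 1 and 2 are large. If the degree is known, an online method using only the degree $k$ component of the kernel is nearly optimal.

Let $n=\dim\mathbb H_k\asymp d^k$ and $\Lambda=k(k+d-2)$. Let $Y_k$ be the reproducing kernel of $\mathbb H_k\subset L^2(\mu)$, and let $\nabla f$ denote the spherical gradient. With $c_1$ the constant of Lemma 6, put

$$\tau=c_1h,\qquad\eta=\frac{\tau}{32n\ln(4m/\delta)},\qquad r_i=e^{-\eta\tau i/100}.$$

**Algorithm 2** (Online sampling). All normalizations are in $L^2(\mu)$.

*Step 1:* Draw $m_0=\lceil Cnh^{-2}\ln(2/\delta)\rceil$ i.i.d. samples, and normalize $\sum_iy_iY_k(x_i,\cdot)$ to obtain $f_0$.

*Step 2:* For $i=0,\dots,m-1$, draw candidates until one is accepted. A candidate $(x,y)$ is accepted with probability

$$\mathbf 1\{|f_i(x)|\le\tau r_i/8\}\,|\nabla f_i(x)|^2/(n\Lambda).$$

Then normalize $f_i+\eta r_iy\,[Y_k(x,\cdot)-f_i(x)f_i]$ to obtain $f_{i+1}$.

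**Theorem 4.** *(i) For every $\psi\in\mathcal P(d,k,h)$, with probability at least $1-\delta$,*

$$\operatorname{err}(f_m)\le Cr_m^{1/(2k)}\le C\exp\Big(-\frac{c\,h^2m}{d^k\ln(4m/\delta)}\Big).$$

*Algorithm 2 reads $m_0+m$ labels. The expected number of candidates in Step 2 is at most $Cmn/(hr_m)$.*

*(ii) Let $h\le1/2$ and $\epsilon\le c$. Consider any method that accepts $m$ candidates and then learns from these alone. Its acceptance probabilities may depend on the candidate, including the label, and on the samples accepted so far. If it attains error $\epsilon$ with probability at least $1/2$ throughout $\mathcal P(d,k,h)$, then $m\ge c\,d^kh^{-2}\ln(1/\epsilon)$.*

The proof is in Appendix B. Error $\epsilon$ is reached when $r_m\asymp\epsilon^{2k}$, so the expected running time is polynomial for fixed $k$. At fixed confidence, the two bounds differ by a factor of order $\ln(dh^{-1}\ln(1/\epsilon))$.

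For $k=1$, bounds of this form are due to Yan and Zhang (2017) and Zhang and Li (2021), and our update follows their band-sampled perceptron scheme. For $k\ge2$ we know of no earlier efficient method with a nearly optimal number of labels. The new ingredients are the weight $|\nabla f|^2$ and the dimension-free inequality in Lemma 6. For comparison, the agnostic bound for polynomial thresholds under Gaussian inputs is $d^{\tilde O(k^2/\epsilon^2)}$ (Pesenti, Slot, & Wiedmer, 2026).

## 5. Conclusions

We have shown that changing how the training set is sampled can take Gaussian kernel SVMC from superpolynomial to polynomial sample complexity. The gain comes from the stationary distribution of the chain, which makes repeated convex training descend on a smoothed misclassification error. For harmonic boundaries we also determined, up to a logarithmic factor, how many samples must be accepted.

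The best exponent for Algorithm 1 remains open. So do the extension to noise rates approaching $1/2$ and the behavior of the hinge loss with the weight $e^{-\ell}$.

## Appendix A. Main tools

**Lemma 1.** *Run Steps 1–3 of Algorithm 1 with any measurable $W:\mathcal Z\to[0,1]$, and call the result $\hat f$. Let $\bar f$ minimize $Q(u)=\mathrm E[W(z)\ell(yu(x))]+\lambda\|u\|_K^2$. Then $\mathrm E\|\hat f-\bar f\|_K^2\le5/(\lambda^2m)$.*

**Proof.** Put $Z=\mathrm EW$. If $Z=0$, both functions vanish. Otherwise $\pi=W\psi/Z$ is invariant by detailed balance. A candidate $z^*$ is accepted with probability at least $W(z^*)$, so every transition law dominates $Z\pi$. Hence the chain is a u.e.M.c., and its $j$-step laws are within $(1-Z)^j$ of $\pi$ in total variation.

By the general representer theorem (Steinwart & Christmann, 2008, Theorem 5.8), there is a measurable $b(z)\in\partial\ell(y\bar f(x))$ such that $2\lambda\bar f=-Z\,\mathrm E_\pi\zeta$, where $\zeta(z)=b(z)yK_x$. Note that $\|\zeta\|_K\le1$.

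Let $\bar\zeta=\frac1m\sum_i\zeta(z_i)$. The function $\hat f$ minimizes $\frac{\hat Z}m\sum_i\ell(y_iu(x_i))+\lambda\|u\|_K^2$, and this objective has the subgradient $\hat Z\bar\zeta+2\lambda\bar f$ at $\bar f$. Strong convexity gives

$$2\lambda\|\hat f-\bar f\|_K\le|\hat Z-Z|+Z\|\bar\zeta-\mathrm E_\pi\zeta\|_K.$$

By the mixing bound,

$$\mathrm E\|\bar\zeta-\mathrm E_\pi\zeta\|_K^2\le\frac4{m^2}\sum_{i,j}(1-Z)^{|i-j|}\le\frac8{mZ}.$$

Together with $\mathrm E(\hat Z-Z)^2\le1/(4m)$, this proves the claim. ∎

In the rest of this appendix $\mu$ is uniform on $\mathbb S^{d-1}$. The dimensions $n_j=\dim\mathbb H_j$ increase with $j$, satisfy $n_j\ge\binom{j+d-2}{j}$, and are of order $d^j$ for fixed $j$. On $\mathbb H_j$, the operator $-\Delta$ has eigenvalue $\Lambda_j=j(j+d-2)\le j^2(d-1)$. The addition theorem gives $Y_j(x,x)=n_j$, and $|\nabla f|^2\le n_j\Lambda_j\|f\|_2^2$ for $f\in\mathbb H_j$.

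We have $K=\sum_j\gamma_jY_j$ with $\gamma_j>0$. The spaces $\mathbb H_j$ are orthogonal in $\mathcal H_K$, and $\|f\|_K^2=\|f\|_2^2/\gamma_j$ on $\mathbb H_j$. We also use the standard bound $\mathrm Ee^{t\,x\cdot x'}\le e^{t^2/(2d)}$ for independent $x,x'$. Clipping to $[-T,T]$ is written $[\cdot]_T$.

**Lemma 2.** *(a) (Mueller & Weissler, 1982) The operator $T_s=e^{s\Delta/(d-1)}$ is a contraction from $L^a$ to $L^b$ if $1<a\le b$ and $b-1\le e^{2s}(a-1)$. Consequently, on polynomials of a fixed degree, any two norms $\|\cdot\|_b$ with $1\le b<\infty$ are equivalent uniformly in $d$.*

*(b) For nonzero $F\in\mathbb H_k$ and $t>0$, $\mu\{|F|\le t\|F\|_2\}\le Ct^{1/k}$.*

*(c) For $\sigma=1$ and fixed $j$, $\gamma_j\ge cd^{-j}$.*

**Proof.** The consequence in (a) follows by applying the contraction to each harmonic component and then using Hölder's inequality.

Carbery and Wright (2001) proved the bound in (b) for polynomials of degree $k$ in a standard Gaussian vector $\xi$. It transfers to the sphere by homogeneity. Indeed, $|\xi|$ is independent of $\xi/|\xi|$, and $|\xi|^k\le2(\mathrm E|\xi|^{2k})^{1/2}$ with probability at least $3/4$.

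For (c), every term of $K=e^{-2}\sum_j(2x\cdot x')^j/j!$ is positive semidefinite, and $(x\cdot x')^j$ has eigenvalue $j!/[d(d+2)\cdots(d+2j-2)]$ on $\mathbb H_j$. ∎

The next lemma adapts the semigroup approach to isoperimetry (Ledoux, 1994) to a weight that vanishes on the class boundary.

**Lemma 3.** *Let $0\ne F\in\mathbb H_k$ with $\|F\|_\infty\le1$, and let $v=\frac12e^{-8k^2}$. If $0<\mu(A)\le v$ and $0<r\le1$, then*

$$I:=\int_{A^r\setminus A}|F|\,d\mu\ge c\,r\,\|F\|_2^4\,\mu(A)^{4k+2}.$$

**Proof.** By Lemma 2(b), $|F|\ge c\mu(E)^k\|F\|_2$ on at least half of any set $E$. Taking $E=A^r\setminus A$ settles the case $\mu(A^r)>2v$.

Assume now that $\mu(A^r)\le2v$. Put $u=(1-\operatorname{dist}(\cdot,A)/r)_+$ and $N=\|Fu\|_2^2$. The gradient of $u$ vanishes almost everywhere on $\{u=0\}\cup\{u=1\}$. Therefore

$$\mathrm E[|F||\nabla u|]\le I/r,\qquad c\|F\|_2^2\,\mu(A)^{2k+1}\le N\le1.$$

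*Step 1.* Let $0<s\le k^{-2}$. Let $x$ be uniform, and obtain $x'$ from $x$ by the Markov kernel $T_s$. Lemma 2(a) and Hölder's inequality give

$$\langle Fu,T_s(Fu)\rangle\le\|Fu\|_{1+e^{-s}}^2\le(2v)^{\tanh(s/2)}N\le e^{-2k^2s}N.$$

Since $F$ is an eigenfunction, $\langle Fu^2,T_sF\rangle\ge e^{-k^2s}N$. Subtracting, we get

$$\mathrm E\big[F(x)F(x')(u(x)-u(x'))^2\big]\ge csN.\tag{7}$$

*Step 2.* Let $\Gamma$ be the shortest arc from $x$ to $x'$, and let $\rho$ be its length. On a great circle, $F$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality its first two derivatives are bounded by $k$ and $k^2$.

Suppose that $F(x)F(x')>0$, and let $b=\min\{|F(x)|,|F(x')|\}$. If $b\le2k^2\rho^2$, then $F(x)F(x')\le b(b+k\rho)\le C\rho^3$. Otherwise $|F|\ge b-k^2\rho^2\ge b/2\ge F(x)F(x')/2$ along $\Gamma$. Thus, almost surely,

$$F(x)F(x')(u(x)-u(x'))^2\le C\rho^3+2\int_\Gamma|F||\nabla u|.\tag{8}$$

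*Step 3.* The eigenvalues of $T_s$ on $\mathbb H_1$ and $\mathbb H_2$ give

$$\mathrm E(1-\cos\rho)^2=1-2e^{-s}+\frac1d+\frac{d-1}de^{-2ds/(d-1)}\le3s^2.$$

Hence $\mathrm E\rho^4\le Cs^2$. Given $\rho$, the point of $\Gamma$ at any fixed distance from $x$ is uniform. So (7) and (8) imply $csN\le Cs^{3/2}+C\sqrt s\,I/r$. Taking $\sqrt s$ to be a small constant multiple of $N$ yields $I\ge crN^2$. ∎

**Lemma 4.** *Let $a>1$ be a non-integer, $D=\lfloor a\rfloor$ and $m=\lfloor d^a\rfloor$. For an i.i.d. sample from $\psi_d$, the following hold in probability as $d\to\infty$.*

*(a) The matrices $G_j=(Y_j(x_i,x_l)/n_j)_{i,l\le m}$ satisfy $\sup_{j>D}\|G_j-I\|_{\rm op}\to0$.*

*(b) The empirical means of $f^2$ and of $y\chi(yf)u$ differ from their expectations by $o(1)$. This is uniform over polynomials $f,u$ of degree at most $D$ with $\|f\|_2,\|u\|_2\le1$, and over nonincreasing $\chi$ with $0\le\chi(t)\le1+|t|$.*

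**Proof.** Ghorbani et al. (2021, Proposition 3) show that $\mathrm E\|G_j-I\|_{\rm op}\to0$ whenever $m\le d^{j-c}$ for fixed $j$ and $c>0$. This covers $D<j<2D+2$. For the remaining degrees, the Frobenius norm gives

$$\sum_{j\ge2D+2}\mathrm E\|G_j-I\|_{\rm F}^2\le m^2\sum_{j\ge2D+2}n_j^{-1}=O(m^2d^{-2D-2})\to0.$$

For (b), the polynomials form a space of dimension $N=O(d^D)$. The vector of values of an orthonormal basis has squared length $N$ and identity second moment. Since $N\ln N=o(m)$, the matrix Chernoff inequality (Tropp, 2012) shows that its empirical second moment tends to the identity in operator norm. This is the claim for $f^2$.

Fix $T\ge1$. The functions $y\chi([yf]_T)[u]_T$ and $[f]_{T/2}^2$ are signed integrals, over bounded ranges of levels, of indicators from a class of VC dimension $O(N)$. Their empirical means therefore converge uniformly.

The error caused by clipping in $y\chi(yf)u$ is at most

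$$C(f^2-[f]_{T/2}^2)+C(u^2-[u]_{T/2}^2).$$

The empirical mean of this bound also converges uniformly. Its expectation is at most $C/T^2$ by Lemma 2(a). Now let $T\to\infty$. ∎

Let $\partial_\theta$ denote the derivative along rotations of the first two coordinates. It maps $\mathbb H_j$ to itself, is skew-symmetric there, and has norm at most $j$.

**Lemma 5.** *Let $f$ be a polynomial of degree at most $D$ with $\|f\|_2=1$. Let $\chi$ be continuous, with $0\le\chi(t)\le1+|t|$ for all $t$ and $\chi(-t)\ge t$ for $0\le t\le1$. Then, under $\psi_d$,*

$$\mathrm E[y\chi(yf)\,\partial_\theta f]\le-c+C\sqrt{\mathrm E(f_cf)_-}.$$

**Proof.** The odd function $H(t)=\int_{-t}^t\chi$ has the sign of $t$, and

$$\tfrac12\min\{t^2,1\}\le|H(t)|\le2|t|(1+|t|).$$

We have $2\mathrm E[y\chi(yf)\mid x]=\chi(f)-\chi(-f)+gH'(f)$. The product $(\chi(f)-\chi(-f))\partial_\theta f$ is a derivative in $\theta$ and has mean zero. The left side in the lemma therefore equals $\frac12\mathrm E[g\,\partial_\theta H(f)]$.

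Fix an orbit of the rotations, and regard $f$ as a function of $\theta$. By (6), $g'=f_c/(8\pi)$ away from $0$ and $\pi$, and both jumps of $g$ have size $7/8$. Integration by parts gives

$$\int_0^{2\pi}g\,\partial_\theta H(f)\,d\theta\le-\frac1{8\pi}\int_0^{2\pi}f_cH(f)\,d\theta+|H(f(0))|+|H(f(\pi))|.\tag{9}$$

Let $N$ be the maximum of $|f|$ on the orbit, and let $e$ be the mean of $(f_cf)_-$ there. Bernstein's inequality gives $|\partial_\theta f|\le DN$. On one side of $0$ the value $f(0)$ has the wrong sign, and on that side $(f_cf)_-\ge|f(0)|-DN|\theta|$. Hence $f(0)^2\le4\pi DNe$. The same holds at $\pi$.

Also, $N^2$ is at most $2D+1$ times the orbit mean of $f^2$, so $\mathrm EN^4\le C$. By the Cauchy–Schwarz inequality, the two boundary terms in (9) have expectation at most $C\sqrt{\mathrm Ee}$.

Finally, $\mathrm Ef^4\le C$ and the Paley–Zygmund inequality give $\mathrm E|H(f)|\ge c$. Thus

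$$\mathrm E[f_cH(f)]\ge c-4\mathrm E[(f_cf)_-(1+|f|)]\ge c-C\sqrt{\mathrm Ee}.$$

Averaging (9) over the orbits completes the proof. ∎

**Lemma 6.** *There is $c_1=c_1(k)\in(0,1]$ such that the following hold for all orthonormal $f,G\in\mathbb H_k$.*

*(a) For $0<t\le c_1$, the weight $V=\mathbf 1\{|f|\le t\}|\nabla f|^2/\Lambda$ satisfies $ct\le\mathrm EV\le t$ and $\mathrm E[V|G|]\ge c_1\mathrm EV$.*

*(b) For $0\le\alpha\le\pi$, the signs of $f$ and $f\cos\alpha+G\sin\alpha$ differ on a set of measure at least $c\alpha^2$.*

**Proof.** For real $s$ define

$$j_s=(f-s)\nabla G-G\nabla f,\qquad e_s=\frac{|j_s|^2}{(f-s)^2+G^2}.$$

Since $f$ and $G$ have the same eigenvalue, $\operatorname{div}j_s=s\Lambda G$.

*Step 1.* Trigonometric polynomials $a,b$ of degree at most $k$ satisfy

$$\max_{\theta,\theta'}|a(\theta)b(\theta')-a(\theta')b(\theta)|\le C\int_0^{2\pi}|ab'-a'b|.$$

Indeed, a linear change of the pair multiplies both sides by the absolute determinant, so it suffices to consider orthonormal pairs. These form a compact set. The right side is positive on it, because linearly independent analytic functions have a nonzero Wronskian.

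Apply this on the great circle through independent uniform points $x,x'$. The law of the circle is rotation invariant. A uniform unit tangent vector $\xi$ satisfies $\mathrm E_\xi|j_0\cdot\xi|\le|j_0|/\sqrt{d-1}$. Hence

$$\mathrm E|f(x)G(x')-f(x')G(x)|\le C\,\mathrm E|j_0|/\sqrt{d-1}.$$

The variable on the left has second moment 2 and bounded fourth moment, so its mean is at least $c$. Thus $\mathrm E|j_0|\ge c\sqrt\Lambda$. Since $\mathrm E|j_s-j_0|\le|s|\sqrt\Lambda$, the Cauchy–Schwarz inequality gives

$$\mathrm Ee_s\ge\frac{(\mathrm E|j_s|)^2}{2+s^2}\ge c\Lambda\qquad(|s|\le c).\tag{10}$$

*Step 2.* Let $s$ be a regular value of $f$, and put $\vartheta=\arctan(G/(f-s))$. Off $\{f=s\}$ we have $\nabla\vartheta\cdot j_s=e_s$. The field $\vartheta j_s$ has bounded derivatives there, because $e_s\le|\nabla f|^2+|\nabla G|^2$.

From either side, this field extends continuously to $\{f=s\}$ with outward normal component $\frac\pi2|G||\nabla f|$. Apply the divergence theorem on both sides, with surface measure normalized consistently with $\mu$:

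$$\pi\int_{\{f=s\}}|G||\nabla f|=\mathrm Ee_s+s\Lambda\,\mathrm E[G\vartheta]\ge\mathrm Ee_s-\frac\pi2|s|\Lambda.$$

By (10), this is at least $c\Lambda$ when $|s|$ is below a small constant. Sard's theorem and the coarea formula then give $\mathrm E[V|G|]\ge ct$ for small $t$.

Integration by parts gives $\mathrm EV=\mathrm E[f[f]_t]$. This is at most $t$, and at least $t\,\mathrm E\min\{f^2,|f|\}\ge ct$. Part (a) follows.

*Step 3.* Now let $\vartheta=\arg(f+iG)$. For smooth $2\pi$-periodic $H$, the field $H(\vartheta)j_0$ is Lipschitz when extended by zero on $\{f=G=0\}$. Its divergence has mean zero, so $\mathrm E[H'(\vartheta)e_0]=0$. Hence $\vartheta$ is uniformly distributed under the measure $e_0\,d\mu$.

The set $E$ in (b) corresponds to two arcs of length $\alpha$. Therefore

$$c\Lambda\alpha\le\mathrm E[e_0\mathbf 1_E]\le\big\||\nabla f|^2+|\nabla G|^2\big\|_2\sqrt{\mu(E)}\le C\Lambda\sqrt{\mu(E)}.$$

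The last step is Lemma 2(a), applied to a nonnegative polynomial of degree at most $2k$ and mean $2\Lambda$. ∎

## Appendix B. Proofs of main results

**Proof of Proposition 1.** Fix a round and write $f=f_t$. Let $Q,\bar f$ be as in Lemma 1, and put $\rho=\|\bar f-f\|_K$. By (3), (4) and the evenness of $\varphi$,

$$\lambda\|u\|_K^2\le Q(f+u)-Q(f)-\langle\nabla J(f),u\rangle_K\le\|u\|_K^2.$$

The upper bound at $u=-\nabla J(f)/2$ gives $Q(\bar f)-Q(f)\le-\|\nabla J(f)\|_K^2/4$. Strong convexity gives $Q(\bar f)-Q(f)\le-\lambda\rho^2$. Comparing each with the lower bound at $u=\bar f-f$, we obtain

$$\|\nabla J(f)\|_K\le4\rho,\qquad\langle\nabla J(f),\bar f-f\rangle_K\le-2\lambda\rho^2.\tag{11}$$

Call the round good if $\|\hat f_t-\bar f\|_K\le\lambda^2/8$. Given the past, Lemma 1 shows that this fails with probability at most $320/(\lambda^6m)$.

In a good round that does not stop, $\rho\ge\lambda/2$ and hence $\|\hat f_t-\bar f\|_K\le\lambda\rho/4$. By (11), $\langle\nabla J(f),\hat f_t-f\rangle_K\le-\lambda\rho^2$. Also $\|\hat f_t-f\|_K^2\le2\rho^2$. Since $\nabla J$ is 2-Lipschitz,

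$$J(f_{t+1})-J(f_t)\le-\lambda^2\rho^2/4+\lambda^2\rho^2/8\le-\lambda^4/32.$$

With probability at least $1-\delta$, all executed rounds among the first $\lfloor33\lambda^{-4}\rfloor$ are good. Since $J\ge0$ and $J(f_0)\le1$, the algorithm then stops in one of them.

In that round $\rho\le5\lambda/4$, so $\|\nabla J(f_t)\|_K\le5\lambda$. Both conclusions now follow from $\|\hat f_t-f_t\|_K\le\lambda$ and the Lipschitz bound. ∎

**Proof of Theorem 1.** Let $f$ be the output on the event of Proposition 1, so that $J(f)\le hv/2$. The set $A=\{f_cf\le0\}$ contains all misclassified points, and $\Theta(f_cf)\ge1/2$ on it. Hence $\mu(A)\le v$. Put

$$R=\|f\|_K+4\lambda^{-1/4},\qquad a=\mathrm E[\varphi(f)|F|],\qquad b=\mathrm E\varphi(f).$$

*Step 1.* Take the inner product of (4) with $F$. Since $gF\ge h|F|$ and $\lambda\|f\|_K^2\le1$,

$$ha\le2\lambda\|f\|_K+7\lambda\le2\lambda R\le10\sqrt\lambda.\tag{12}$$

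Splitting according to whether $|F|\le\lambda^{1/4}$ gives $b\le B\lambda^{q/4}+a\lambda^{-1/4}\le11Bh^{-1}\lambda^{q/4}$.

Next take the inner product of (4) with $f$. Since $u^2\varphi(u)\le1$,

$$2\lambda\|f\|_K^2\le\mathrm E[\varphi(f)|f|]+7\lambda\|f\|_K\le\sqrt b+7\sqrt\lambda.$$

It follows that

$$\lambda R^2\le\sqrt b+39\sqrt\lambda\le43Bh^{-1}\lambda^{q/8}.\tag{13}$$

*Step 2.* Let $r=1/(3\sigma R)$. For $x\in A^r\setminus A$, choose $x'\in A$ with $|x-x'|<r$. If $f_c(x)=f_c(x')$, then (1) gives $0<f_c(x)f(x)\le1/2$, so $\varphi(f(x))\ge1/5$. If $f_c(x)\ne f_c(x')$, then (1) gives $|F(x)|\le1/R$. Assumption 2 now yields

$$r\mu(A)^p/B\le5a+BR^{-1-q}.$$

By (12) and (13),

$$\mu(A)^p\le3\sigma B\big(10\lambda R^2/h+BR^{-q}\big)\le1300\,\sigma B^2h^{-2}\lambda^{q/8}\le\epsilon^p.\qquad∎$$

**Proof of Theorem 2.** In this proof constants may also depend on $h$. Normalize $\|F\|_K=1$. Then $\|F\|_\infty\le1$ and $\|F\|_2\ge cd^{-k/2}$. By Lemmas 2 and 3, Assumption 2 holds with

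$$q=1/k,\qquad p=4k+2,\qquad v=\tfrac12e^{-8k^2},\qquad B=Cd^{2k}.$$

It remains to construct $f_0$.

*Step 1.* For $t>0$ let $u=[F/(t\|F\|_2)]_1$. Then $\|u-f_c\|_1\le Ct^{1/k}$ and $\|\nabla u\|_2^2\le\Lambda_k/t^2$. The projection $u_D$ of $u$ onto degrees at most $D$, where $D\ge k$, satisfies

$$\|u-u_D\|_2^2\le\frac{\Lambda_k}{t^2\Lambda_D}\le\frac{k}{t^2D}.$$

Choose $t$ and then $D$, depending only on $k$ and $h$, so that $\|u_D-f_c\|_1\le hv/64$. By Lemma 2(c), $\|u_D\|_K^2\le Cd^D$.

*Step 2.* For $\lambda_0=cd^{-D}$, comparison with $u_D$ shows that the population SVMC has excess hinge risk at most $hv/32$. Apply Lemma 1 with $W\equiv1$, which gives i.i.d. sampling. With probability at least $1-\delta/2$, the SVMC $\tilde f$ trained on $\lceil C/(\lambda_0^2\delta)\rceil$ samples has excess hinge risk at most $hv/16$. Also $\|\tilde f\|_K^2\le1/\lambda_0$.

The conditional excess hinge risk is at least $|g|/2$ wherever $f_c\tilde f\le1/2$. Choose a constant $L$ with $\Theta(L/2)\le hv/16$, and put $f_0=L\tilde f$. Then

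$$J(f_0)\le hv/16+hv/8+\lambda L^2/\lambda_0\le hv/4$$

whenever $\lambda\le c\lambda_0$. Theorem 1 therefore applies with confidence $1-\delta/2$ and $\lambda=(\epsilon/d)^{C}$. The total number of draws is polynomial in $d/(\epsilon\delta)$. ∎

**Proof of Theorem 3.** Let $D=\lfloor a\rfloor$. We work on events of probability tending to one on which the conclusions of Lemma 4 hold, $\frac1m\sum_i y_i=\frac14+o(1)$, and $|x_i\cdot x_l|\le1/2$ for $i\ne l$. These events do not involve $\lambda$ or $\sigma$. All estimates below are uniform in both parameters.

Put $\omega=1/(2\lambda m)$. The optimality conditions for (2) are

$$f_{S,\lambda}=\omega\sum_iy_i\alpha_iK_{x_i},\qquad\alpha_i\in-\partial\ell(y_if_{S,\lambda}(x_i)).$$

For the hinge loss and $s>0$,

$$b\in-\partial\ell(u+sb)\iff b=P_s(u):=\min\{1,(1-u)_+/s\}.\tag{14}$$

*Step 1: narrow kernels.* Suppose that $\sigma^2\ge2\ln m$. Then $K(x_i,x_l)\le m^{-2}$ for $i\ne l$. By (14), $\omega\alpha_i=\min\{\omega,(1-u_i)_+\}$ with $|u_i|\le\max_l\omega\alpha_l/m$. Hence $\max_l\omega\alpha_l\le2$, and $\omega\alpha_i=(1+o(1))\min\{\omega,1\}$ uniformly in $i$. For large $d$ it follows that

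$$\sum_i(y_i-\tfrac1{16})K(x_i,x)>0\quad\Longrightarrow\quad f_{S,\lambda}(x)>0.$$

Order the sample by increasing distance from $x$. By summation by parts, the condition on the left holds for every $\sigma$ if all partial sums of $y_i-1/16$ are positive. Let $U(S)$ be the measure of the set of such $x$ with $x^{(2)}<0$. Then $\operatorname{err}(f_{S,\lambda})\ge U(S)$.

We show that $\mathrm EU(S)\ge c$ for large $d$. An independent uniform $x$ satisfies $-1/(10\sqrt d)\le x^{(2)}<0$ with probability at least $c$. With probability tending to one, all $t_i=x\cdot x_i$ lie in $[-1/2,1/2]$. Given such $x$ and $(t_i)$, the samples are independent, and

$$x_i^{(2)}=t_ix^{(2)}+\sqrt{1-t_i^2}\sqrt{1-(x^{(2)})^2}\;\zeta_i,$$

where $\zeta_i$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. This is positive if $\zeta_i>1/(10\sqrt d)$, which has probability at least $3/7$ for large $d$.

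Each $y_i$ thus has conditional mean at least $\frac37\cdot\frac58-\frac47\cdot\frac14=\frac18$. The partial sums dominate a fixed random walk with drift $1/16$. Such a walk stays positive forever with positive probability, which proves the claim.

*Step 2: reduction to a polynomial.* From now on let $\sigma^2<2\ln m$. Write $f_{S,\lambda}=Mf+f_>$, where $M\ge0$, $f$ has degree at most $D$, $\|f\|_2=1$, and $f_>$ contains the higher harmonics.

Put $s=\omega\sum_{j>D}\gamma_jn_j$. By Lemma 4(a), $y_if_>(x_i)=s(\alpha_i+e_i)$, where $|e|=o(|\alpha|)$ in Euclidean norm. Hence (14) gives $\alpha_i=P_s(My_if(x_i)+se_i)$. Define

$$L=P_s(-M)>0,\qquad\chi(t)=P_s(Mt)/L,\qquad\tilde\alpha_i=L\chi(y_if(x_i)).$$

The function $\chi$ is nonnegative, nonincreasing, and concave on $(-\infty,0]$, with $\chi(-1)=1$. It therefore satisfies the hypotheses of Lemmas 4 and 5. Since $P_s$ is $(1/s)$-Lipschitz, $|\alpha-\tilde\alpha|\le|e|$. Lemma 4(b) gives $|\tilde\alpha|\le CL\sqrt m$, so

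$$|\alpha|\le CL\sqrt m,\qquad|\alpha-\tilde\alpha|=o(L\sqrt m).\tag{15}$$

*Step 3: the higher harmonics are negligible.* By Lemma 4(a) and (15),

$$\|f_>\|_2^2\le C\omega^2L^2m\sum_{j>D}\gamma_j^2n_j.\tag{16}$$

If $M\ge sL/100$, the right side is at most $Cs^2L^2m/n_{D+1}=o(M^2)$.

If $M<sL/100$, then $|\tilde\alpha_i-L|\le L(1+|f(x_i)|)/100$. Together with (15), this gives $\frac1m\sum_iy_i\alpha_i\ge L/5$ for large $d$. The mean of $f_{S,\lambda}$ over the sphere is $\gamma_0\omega\sum_iy_i\alpha_i$, so $M\ge\gamma_0\omega mL/5$. Since $\gamma_0\ge e^{-2\sigma^2}$ by Jensen's inequality,

$$\sum_j\gamma_j^2n_j=\mathrm EK(x,x')^2\le e^{-4\sigma^2+8\sigma^4/d}\le2\gamma_0^2.$$

Thus (16) is at most $CM^2/m$. In both cases $M>0$ and $\|f_>\|_2=o(M)$.

*Step 4: rotation.* Since $\partial_\theta$ is skew-symmetric on each $\mathbb H_j$, we have $\langle f_{S,\lambda},\partial_\theta f\rangle_K=0$. By the reproducing property,

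$$\sum_iy_i\alpha_i\,\partial_\theta f(x_i)=0.$$

Now (15) and Lemma 4(b) give $\mathrm E[y\chi(yf)\partial_\theta f]=o(1)$, where the expectation is over a new point. By Lemma 5, $\mathrm E(f_cf)_-\ge c$.

Wherever $f_{S,\lambda}$ has the right sign, $(f_cf)_-\le|f_>|/M$. Hence $c\le o(1)+\sqrt{\operatorname{err}(f_{S,\lambda})}$.

Together with Step 1, this shows that, with probability tending to one, $\operatorname{err}(f_{S,\lambda})\ge cU(S)$ for all $\lambda,\sigma>0$ simultaneously. Taking expectations completes the proof. ∎

**Proof of Theorem 4.** Normalize $\|F\|_2=1$. Inner products are taken in $L^2(\mu)$.

*Step 1: initialization.* We have $|F|\le\sqrt n$ and $\mathrm E[yF]\ge h\|F\|_1\ge ch$. By Hoeffding's inequality, $\langle f_0,F\rangle>0$ with probability at least $1-\delta/2$. Put $N_i=\|f_i-F\|_2^2/r_i^2$. On this event $N_0\le2$.

*Step 2: drift.* Let $(x,y)$ be the sample accepted at time $i$, and let $\xi=y[Y_k(x,\cdot)-f_i(x)f_i]$. Then $\xi\perp f_i$ and $\|\xi\|_2^2\le n$. The normalization is therefore a projection onto the unit ball, and cannot increase the distance to $F$. With $V_i=\langle\xi,F-f_i\rangle/r_i$, we get

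$$N_{i+1}\le e^{\eta\tau/50}(N_i-2\eta V_i+\eta^2n).$$

If $N_i\le3$, then $|V_i|\le\sqrt{3n}$ and the bracket lies in $[0,4]$. Since $\eta n\le\tau/32$,

$$N_{i+1}\le N_i+U_i,\qquad U_i:=-2\eta V_i+\eta\tau/4,\qquad|U_i|\le4\eta\sqrt n\le\tfrac18.$$

Suppose that $1\le N_i\le3$. Write $F=f_i\cos\alpha+G\sin\alpha$ with $G\perp f_i$ of norm one. Then $\alpha\le2\pi/3$, so $\sin\alpha\ge\|f_i-F\|_2/2\ge r_i/2$.

Acceptance does not depend on the label. Conditionally on the past, Lemma 6(a) with $t=\tau r_i/8$ gives

$$r_i\,\mathrm EV_i=\mathrm E\big[y(F(x)-f_i(x)\cos\alpha)\big]\ge h(c_1\sin\alpha-t)-t\ge\tau r_i/4.$$

Thus $\mathrm EU_i\le-\eta\tau/4$. For $\nu=\ln(4m/\delta)$, Hoeffding's lemma yields

$$\mathrm Ee^{\nu U_i}\le\exp(-\nu\eta\tau/4+8\nu^2\eta^2n)=1.\tag{17}$$

*Step 3: proof of (i).* Suppose that $N_0\le2$ and that $N_l>3$ for a first index $l\le m$. Let $j<l$ be the last index with $N_j\le2$. Then $N_i\in[1,3]$ for $j\le i<l$, and $\sum_{i=j}^{l-1}U_i>1$.

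For each fixed $j$, (17) shows that $\exp(\nu\sum_{i\ge j}U_i)$, stopped when $N_i$ leaves $[1,3]$, is a supermartingale. The maximal inequality and a union bound over $j$ bound the probability of the event above by $me^{-\nu}=\delta/4$.

Hence $\|f_m-F\|_2^2\le3r_m^2$ with probability at least $1-\delta$. By Lemma 2(b) and Markov's inequality,

$$\operatorname{err}(f_m)\le\mu\{|F|\le\sqrt{r_m}\}+3r_m\le Cr_m^{1/(2k)}.$$

By Lemma 6(a), each candidate is accepted with probability at least $chr_m/n$. This gives the bound on the number of candidates.

*Step 4: proof of (ii).* For small $\alpha$, the space $\mathbb H_k$ contains at least $(c/\alpha)^{n-1}$ unit vectors with pairwise angles at least $\alpha$. Take $\alpha=C\sqrt\epsilon$. By Lemma 6(b), the signs of any two of them differ on a set of measure greater than $2\epsilon$. A classifier with error at most $\epsilon$ therefore identifies the target.

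For each of these vectors $F$, let $\psi_F$ have $g=h\operatorname{sgn}F$, and let $\psi_0$ have $g=0$. Then $d\psi_F/d\psi_0\in[1-h,1+h]$. Given the accepted samples so far and the method's own randomness, the likelihood ratio of the next accepted sample lies between $\frac{1-h}{1+h}$ and $\frac{1+h}{1-h}$. It differs from 1 by at most $4h$, so the corresponding Kullback–Leibler divergence is at most $16h^2$.

The chain rule and Fano's inequality now give

$$16h^2m+\ln2\ge\tfrac12(n-1)\ln(c/\sqrt\epsilon),$$

which proves (ii). ∎
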